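# The Staleness Clock: Optimal Asynchronous Federated Continual Learning on Every Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

In Asynchronous Federated Continual Learning (AFCL), clients receive tasks at different times, work at different speeds, and return stale updates. Existing guarantees summarize this behavior by a few delay statistics and do not say what can be achieved on a given execution. We answer that question for smooth convex losses with exact gradients, up to universal constants, **for every schedule**. A scalar recursion, the *staleness clock* $\tau$, determines the minimax error after $t$ rounds: it is $\Theta(R^2/\tau_{t+1}^2)$, where $R$ bounds the distance to the optimum. One online algorithm attains this error at all times. It uses one gradient per job, allows unbounded delays, and has no error floor from heterogeneous data. The lower bound holds for least squares, even against randomized algorithms that know the schedule. For compatible tasks and a known schedule, we also determine the minimax value of every weighted forgetting criterion. It is the capacity of an electrical network built from the schedule. As consequences, training time is governed by the root mean square of the job durations, staggered task arrival can turn the rate $n^{-2}$ into $n^{-2/3}$, and serving $K$ clients without waiting costs a factor $\Theta(2^{K/2})$ at high accuracy.

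## 1 Introduction

Federated Continual Learning trains one model on task streams held by many clients. Making every client start each task together leaves the fast ones idle, which motivates AFCL (Shenaj et al., 2023). The C²-AFCL framework (Li et al., 2026) identifies two obstacles:

- **Client drift:** updates are stale and come from different distributions.
- **Task drift:** the server receives a changing mixture of tasks, and progress on one may undo another.

C²-AFCL responds with per-task caches and an orthogonal projection. Its theorem bounds a projected gradient of the current task. It assumes a maximum delay and retains a heterogeneity term that does not vanish. The underlying question remains open: *given who worked on what and when, how well can a server learn, and how much must it forget?*

The answer to the first half is explicit. Let local task $k$ be $L_k$-smooth. Let $s_k(v)$ be the launch round of its latest job delivered before round $v$, or $0$ if there is none. Set $\tau_0=0$ and define $\tau_v\ge\tau_{v-1}$ by

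$$\sum_{k=1}^K L_k\big(\tau_v-\tau_{s_k(v)}\big)^2=1. \tag{1}$$

The clock advances until the weighted squared age of the server's information, measured on the clock itself, equals one. In synchronous training, $\tau_v=v/\sqrt{\sum_kL_k}$, and $R^2/\tau_{t+1}^2$ is Nesterov's rate. Our contributions are as follows:

- We prove that the minimax error is $\Theta(R^2/\tau_{t+1}^2)$ on every schedule, and attain it online (Theorem 5.7).
- We characterize the minimax weighted loss over any collection of task sets and evaluation times, for compatible tasks (Theorem 5.8).
- We derive tight costs for unequal speeds, asynchronous task arrival, and service without waiting (Section 6).

## 2 Background and Related Work

**Asynchronous Federated Learning.** Cached updates appear in incremental aggregated gradient methods (Gürbüzbalaban et al., 2017), MIFA (Gu et al., 2021), and CA²FL (Wang et al., 2024). MIFA's analysis already averages inactivity over devices, and Mishchenko et al. (2018) handle unbounded delays through epochs in which every worker reports. These rates are not accelerated. Hannah et al. (2019) accelerate asynchronous coordinate descent under a delay bound.

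Lower bounds are known for a common objective with a fixed delay (Arjevani et al., 2020) or a general dependency graph (Woodworth et al., 2018). Tyurin & Richtárik (2023) and Tyurin (2025) obtain optimal time complexities for stochastic optimization. In their heterogeneous setting, the noiseless term is set by the slowest worker. We use the smoothness of each local loss, which makes waiting for that worker suboptimal.

**Continual Learning.** Evron et al. (2022) bound forgetting for jointly realizable regression in cyclic and random orders. Cai & Diakonikolas (2024) study last iterates of incremental methods. Mavrothalassitis et al. (2024) track prefix averages when the learner chooses what to revisit.

**Federated Continual Learning.** Li et al. (2026) and Xu & Li (2026) prove convergence bounds for particular methods. To our knowledge, no earlier work gives matching bounds for heterogeneous smooth convex tasks on every schedule.

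**Techniques.** Our queries use accelerated averaging (Nesterov, 2004; Auslender & Teboulle, 2006), and our cache analysis is a follow-the-regularized-leader argument. The server cancels all cross terms in a quadratic bound through one equation, in the spirit of defensive forecasting (Vovk et al., 2005) and Drori & Taylor (2020). The hard instances extend chain constructions (Nesterov, 2004; Arjevani & Shamir, 2015), hidden by random rotations (Woodworth & Srebro, 2016).

## 3 Problem Formulation and Preliminaries

A *local task* $k\in[K]$ is one client's data for one task, with loss $f_k:\mathbb R^d\to\mathbb R$. Aggregation weights are absorbed into $f_k$. Write $F_S=\sum_{k\in S}f_k$, $F=F_{[K]}$, and $L=\sum_kL_k$.

**Schedules.** A *job* $[a,b]$ of task $k$ is launched at the start of round $a$, when the server chooses finitely many query points. The values and gradients of $f_k$ at those points arrive at the end of round $b\ge a$. The jobs $[a_i,b_i]$ of one task satisfy $b_i<a_{i+1}$. A *schedule* lists all jobs and has no other restriction. Tasks may arrive late, pause, or disappear. The losses may depend on the schedule.

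At horizon $n$, we consider the jobs launched by round $n$ and assign $b=n+1$ to those still undelivered.

Recursion (1) is well defined. Since $s_k(v)$ is nondecreasing and at most $v-1$, its left side is at most one at $\tau_v=\tau_{v-1}$. It increases strictly and without bound from there.

**Requests.** A *request* $(t,S)$, with $0\le t\le n$ and $S\ne\emptyset$, asks for a model after round $t$ that is good for $F_S$. Given requests $(t_j,S_j)$, weights $\lambda_j>0$, outputs $y^{(j)}$, and a joint optimum $w^\star$, define

$$\mathrm{Risk}=\sum_j\lambda_j\big(F_{S_j}(y^{(j)})-F_{S_j}(w^\star)\big).$$

Requests containing old tasks measure forgetting.

**Timings.** A *timing* for $(t,S)$ assigns a number $\psi_v$ to each round $v\in[n+1]$ and a number $\theta_{k,i}$ to the $i$th job of each $k\in S$. We require $\psi_v=1$ for $v>t$, and put $\psi_0=\theta_{k,0}=0$. The timing is *monotone* if these sequences are nondecreasing and lie in $[0,1]$.

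Let $\theta^-_{k,v}=\theta_{k,i}$, where $i$ counts the jobs of $k$ with $b<v$. Define $\theta^+_{k,v}$ in the same way by counting jobs with $a\le v$. The *mismatch* is

$$e_{k,v}=\tfrac12(\psi_v-\theta^-_{k,v})^2+\tfrac12(\psi_v-\theta^+_{k,v})^2 .$$

For a positive probability vector $m$ on $[n+1]$, define

$$\mathrm{Cap}_m(t,S)=\min_{\text{timings}}\sum_v m_v\sum_{k\in S}L_ke_{k,v},
\qquad
\mathcal C=\sup_m\sum_j\lambda_j\mathrm{Cap}_m(t_j,S_j). \tag{2}$$

The first quantity is an effective conductance. Each round is joined to two job nodes of each task, possibly equal, by edges of conductance $L_km_v/2$. The nodes $(k,0)$ are grounded, and rounds after $t$ have potential one.

## 4 Clock Calibration: Controlling Both Drifts

The method takes a monotone timing for each request and a number $\gamma>0$ such that

$$\sum_j\lambda_j\sum_{k\in S_j}L_ke^{(j)}_{k,v}\le\gamma\qquad\text{for all }v\in[n+1]. \tag{3}$$

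It maintains one sequence of *anchors* $z_0=0,z_1,\dots,z_n$, with increments $\Delta_v=z_v-z_{v-1}$.

---

**Algorithm 1: Clock Calibration**

For $t=1,\dots,n$:

1. Send each newly launched job its query points (4).
2. Collect the delivered gradients and update the caches (5).
3. Solve (7) for $z_t$.
4. Answer each request due now with $y=\sum_{v\le t}(1-\psi_v^3)\Delta_v$.

Requests due at time $0$ are answered with $0$.

---

### 4.1 Intra-Task Calibration for Client Drift

Fix a request and a task $k$ in it, and suppress both indices. Job $i$ has weight $\omega_i=\theta_i^3-\theta_{i-1}^3$. Jobs of weight zero need no query. The others evaluate $g_i=\nabla f_k(x_i)$ at

$$x_i=\theta_i^{-3}\Big(\sum_{l<i}\omega_lz_{b_l}+\omega_iz_{a_i-1}\Big). \tag{4}$$

The server tracks

$$G_v=\sum_{i:\,b_i<v}\omega_ig_i,\qquad
\delta_v=(\theta_v^-)^3-\psi_v^3,\qquad
D_v=\sum_{u\le v}\delta_u\Delta_u. \tag{5}$$

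Here $G_v$ caches past gradients. The vector $D_v$ records how far the shared model has drifted from the model this task would build on its own timing.

In *compatible mode*, set $\kappa_v=0$. In *heterogeneous mode*, set

$$\kappa_v^{-1}=(\theta_v^-)^3+\eta_v^4+\gamma/L,\qquad
\eta_v=\max\big(\{0\}\cup\{\psi_u:u\le v,\ \psi_u>2\theta_u^-\}\big).$$

### 4.2 Inter-Task Calibration for Task Drift

If $v\in[a_i,b_i]$ and $\omega_i>0$, put $c_v=\omega_i^2/\theta_i^3$ and $a(v)=a_i$. Otherwise put $c_v=0$ and $a(v)=v$. Define

$$p_v=-(1-\kappa_v\delta_v)G_v+L_k(1+\kappa_v)\delta_vD_{v-1}+L_kc_v\big(z_{v-1}-z_{a(v)-1}\big). \tag{6}$$

The three terms are the rescaled cache, a drift correction, and a correction for the job in flight. The anchor is chosen so that

$$350\,\gamma\,z_t=\sum_j\lambda_j\sum_{k\in S_j}p^{(j)}_{k,t+1}. \tag{7}$$

The right side is a known vector plus a scalar multiple of $z_t$, so solving (7) takes one division. The method stores $O(1)$ vectors per task and request.

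## 5 Theoretical Analysis

**Assumption 5.1** (Smoothness.) Each $f_k$ is convex and $L_k$-smooth, with $L_k>0$ known.

**Assumption 5.2** (Bounded Optimum.) $F$ has a minimizer $w^\star$ with $\|w^\star\|\le R$ and $\|\nabla f_k(w^\star)\|\le L_kR$ for all $k$.

The gradient condition holds if each task has a minimizer within distance $R$ of $w^\star$. It can be dropped if the gradients at $0$ are collected beforehand. Indeed, subtracting $\langle\nabla f_k(0)-\frac{L_k}{L}\nabla F(0),\cdot\rangle$ from each $f_k$ preserves $F$ and gives the condition with $2R$.

**Assumption 5.3** (Compatible Tasks.) Some $w^\star$ with $\|w^\star\|\le R$ minimizes every $f_k$.

Assumption 5.1 is used throughout. In all lower bounds, we first fix the schedule, the requests, and any finite bound on the number of points per job, and then take $d$ sufficiently large. The algorithm may be randomized, know the schedule, use unlimited memory, and query arbitrary points.

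**Lemma 5.4** (Duality.) There are monotone timings satisfying (3) with $\gamma=\mathcal C$. For the single request $(n,[K])$ of weight one,

$$\frac1{64\,\tau_{n+1}^2}\le\mathcal C\le\frac1{\tau_{n+1}^2}.$$

**Lemma 5.5** (Calibration Bound.) Given (3), Algorithm 1 is well defined and has $\mathrm{Risk}\le500\gamma R^2$ in each of these cases:

- Assumption 5.2, heterogeneous mode, and the single request $(n,[K])$ of weight one.
- Assumption 5.3, compatible mode, and arbitrary requests.

**Lemma 5.6** (Hard Instances.) For every positive probability vector $m$ and every algorithm, there are least-squares tasks satisfying Assumptions 5.1 and 5.3 such that, with probability at least $0.99$,

$$F_{S_j}(y^{(j)})-F_{S_j}(w^\star)\ge0.45\,R^2\,\mathrm{Cap}_m(t_j,S_j)\qquad\text{for all }j.$$

**Theorem 5.7** (Optimal Learning on Every Schedule.) There is a deterministic algorithm that knows only $L_1,\dots,L_K$, requests at most one gradient per job, and stores $O(K)$ vectors, with the following guarantee. Under Assumption 5.2, on every schedule and after every round $t$, its model satisfies

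$$F(w_t)-F(w^\star)\le\frac{8000\,R^2}{\tau_{t+1}^2}.$$

Conversely, for every schedule, every $t$, and every algorithm, some compatible least-squares instance has

$$\mathbb E F(w_t)-F(w^\star)\ge\frac{R^2}{192\,\tau_{t+1}^2}.$$

Thus, for the joint objective, neither knowing the future schedule nor having a shared minimizer improves the minimax error by more than a constant. The theorem also applies to any subset of the tasks, with (1) summed over that subset.

**Theorem 5.8** (Optimal Forgetting on Every Schedule.) Suppose Assumption 5.3 holds and the schedule, requests, and weights are known. Then the minimax expected risk lies between $\mathcal CR^2/3$ and $500\,\mathcal CR^2$.

The proofs are in Appendix A.

## 6 Consequences

### 6.1 Unequal Speeds

**Corollary 6.1.** Suppose task $k$ runs jobs of $P_k$ rounds back to back. The minimax error after $n$ rounds is

$$\Theta\Big(R^2\sum_kL_k\min\{1,P_k/n\}^2\Big).$$

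*Proof.* Discard undelivered jobs, which does not change $\tau_{n+1}$. The timing $\psi_v=v/(n+1)$, $\theta_{k,i}=\psi_{a_i}$ has $e_{k,v}\le\min\{1,2P_k/n\}^2$, which bounds $\mathcal C$ above.

For the lower bound, put half of $m$ on $n+1$ and spread the rest uniformly. Task $k$ has $h\le n/P_k$ jobs, and $e_{k,v}\ge(\theta_i-\theta_{i-1})^2/4$ during job $i$. By Cauchy–Schwarz,

$$\sum_vm_ve_{k,v}\ge\frac{P_k}{16n}\sum_{i\le h}(\theta_i-\theta_{i-1})^2+\frac{(1-\theta_h)^2}{2}\ge\frac1{16n^2/P_k^2+2}.$$

Multiply by $L_k$ and sum. ∎

With equal $L_k$ and small $\varepsilon$, the optimal time to accuracy $\varepsilon$ is of order $\sqrt{LR^2/\varepsilon}$ times the **root mean square** of the $P_k$. Synchronous acceleration pays their maximum, which can be larger by a factor of order $\sqrt K$.

### 6.2 Asynchronous Task Arrival

**Corollary 6.2.** Suppose task $k$ arrives in round $\alpha_k\le n$ and completes a job $[v,v]$ in every round $v\ge\alpha_k$. Let $U(v)=\sum_{k:\alpha_k\ge v}L_k$. The minimax error after $n$ rounds is

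$$\Theta\Big(R^2\max_{1\le v\le n}\min\Big\{U(v),\frac{L}{(n+1-v)^2}\Big\}\Big).$$

*Proof.* Recursion (1) becomes $U(v)\tau_v^2+(L-U(v))(\tau_v-\tau_{v-1})^2=1$. Hence $\tau_v\le U(v)^{-1/2}$ and $\tau_v-\tau_{v-1}\le L^{-1/2}$. In each round, one of these bounds is tight within $\sqrt2$. The first is tight at $v=1$, and $U(n+1)=0$. Considering the last round in which the first is tight within $\sqrt2$ shows that $\tau_{n+1}$ is within $\sqrt2$ of $\min_{v\le n}\{U(v)^{-1/2}+(n+1-v)L^{-1/2}\}$. ∎

Simultaneous arrival gives $LR^2n^{-2}$. One equally weighted arrival per round gives $LR^2n^{-2/3}$, even though every old task is revisited in every round.

### 6.3 Service Without Waiting

Suppose that in round $t$ an arbitrary nonempty set $S_t$ of tasks checks in. The server deploys a model, and each task in $S_t$ completes a job $[t,t]$. The round is a *mistake* if the deployed model's average loss on $S_t$ exceeds $\varepsilon$.

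Assume compatible tasks with minimum value zero and $L_k=L_0$. Put $E=L_0R^2/\varepsilon$. With full participation, acceleration makes $O(\sqrt E)$ mistakes.

**Corollary 6.3.** If $E\ge100K^22^K$, the minimax number of mistakes over all participation sequences is $\Theta(2^{K/2}\sqrt E)$. The upper bound is attained online. If $200\le E<100K^22^K$, every algorithm can be forced to make $\Omega(E/\log E)$ mistakes.

About $\log_2E$ clients therefore suffice to remove almost all the benefit of acceleration. The proof is in Appendix B.

## 7 Conclusion

For smooth convex AFCL, the scalar recursion (1) measures the progress that a schedule permits, and an online server can realize it up to a constant. The capacity (2) extends this description to forgetting.

Several limits remain. The constants are large, gradients are exact, and a job contains no adaptive local steps. Theorem 5.8 uses compatibility and advance knowledge of the schedule, whereas Theorem 5.7 needs neither. Stochastic gradients and nonconvex losses are natural next questions.

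## A Theoretical Analysis for Clock Calibration

For a fixed task, let $\pi_{i,v}\in\{0,\frac12,1\}$ be the weight of job index $i$ in the mismatch, so that

$$e_{k,v}=\sum_i\pi_{i,v}(\psi_v-\theta_i)^2,\qquad\sum_i\pi_{i,v}=1.$$

Within $[n+1]$, the support of $\pi_{i,\cdot}$ is the *window* $[a_i,b_{i+1}]$. Here $a_0=0$, and the last window ends at $n+1$. Windows $i$ and $i+1$ overlap exactly on job $i+1$, where both weights equal $\frac12$.

### A.1 Proof of Lemma 5.4

**Monotone minimizers.** Fix a request $(t,S)$ and a positive $m$. Consider the following map on timings. It replaces each $\theta_{k,i}$, $i\ge1$, by the mean of $\psi$ under the weights $\pi_{i,v}m_v$. It replaces each $\psi_v$, $1\le v\le t$, by the $L_k$-weighted mean of $(\theta^-_{k,v}+\theta^+_{k,v})/2$ over $k\in S$.

This map preserves monotone timings. The claim is immediate for $\psi$. For $\theta$, the $m$-weighted mean of $\psi$ on job $i+1$ lies between the new $\theta_i$ and $\theta_{i+1}$.

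By Brouwer's theorem there is a monotone fixed point. It is stationary for the convex quadratic in (2), so it is a minimizer.

The set of monotone timings is compact and convex, and the minimum over it is continuous in $m$. The minimax theorem therefore gives

$$\mathcal C=\min_{\text{monotone timings}}\ \max_v\ \sum_j\lambda_j\sum_{k\in S_j}L_ke^{(j)}_{k,v}.$$

This value is positive, since overlapping windows connect $\theta_0=0$ to $\psi_{n+1}=1$.

**Upper bound by the clock.** If $\psi$ is nondecreasing and $\theta_{k,i}=\psi_{a_i}$, then

$$e_{k,v}\le(\psi_v-\psi_{s_k(v)})^2. \tag{8}$$

Taking $\psi_v=\tau_v/\tau_{n+1}$ gives $\mathcal C\le\tau_{n+1}^{-2}$.

**Lower bound by the clock.** Take a monotone timing with $\sum_kL_ke_{k,v}\le\mathcal C$ for all $v$. For $x\in(0,1]$, let $v(x)$ be the first round with $\psi_v\ge x$, and put

$$B(x)=\sum_kL_k\big(x-\psi_{s_k(v(x))}\big)^2.$$

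Fix a task and let $\ell_i=\psi_{b_{i+1}}-\psi_{a_i}$. The points $x$ with $s_k(v(x))=a_i$ lie in $[\psi_{a_i},\psi_{b_{i+1}}]$. So the task contributes at most $L_k\sum_i\ell_i^3/3$ to $\int_0^1B$.

By the trapezoid inequality for convex functions,

$$\frac{\ell_i^3}{12}\le\int_{\psi_{a_i}}^{\psi_{b_{i+1}}}(x-\theta_i)^2dx
\le\sum_{a_i<v\le b_{i+1}}(\psi_v-\psi_{v-1})\frac{(\psi_{v-1}-\theta_i)^2+(\psi_v-\theta_i)^2}{2}.$$

Summed over $i$, the right side is at most $\sum_v(\psi_v-\psi_{v-1})(e_{k,v-1}+e_{k,v})$, where $e_{k,0}=0$. Hence $\int_0^1B\le8\mathcal C$, and the set $X=\{x:B(x)\le16\mathcal C\}$ has measure at least $\frac12$.

Let $\phi(x)=|X\cap(0,x]|$ and $\phi_v=\phi(\psi_v)$. If $x\in X$ and $x\le\psi_v$, then $s_k(v(x))\le s_k(v)$. Since $\phi$ is nondecreasing and 1-Lipschitz,

$$\sum_kL_k\big(\phi(x)-\phi_{s_k(v)}\big)_+^2\le B(x)\le16\mathcal C.$$

Let $x$ approach the supremum of $X\cap(0,\psi_v]$, so that $\phi(x)\to\phi_v$. We obtain

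$$\sum_kL_k(\phi_v-\phi_{s_k(v)})^2\le16\mathcal C,$$

which is trivial if that set is empty.

It follows that $\phi_v\le4\sqrt{\mathcal C}\,\tau_v$ for all $v$. At a first violation, we would have $\phi_v-\phi_{s_k(v)}>4\sqrt{\mathcal C}(\tau_v-\tau_{s_k(v)})\ge0$ for every $k$, contradicting (1). Finally, $\phi_{n+1}\ge\frac12$ gives $\mathcal C\ge1/(64\tau_{n+1}^2)$. ∎

### A.2 Proof of Lemma 5.5

For the analysis, put $N=n+1$, $z_N=w^\star$, and $\Delta_N=w^\star-z_n$. Until Step 4, fix a request and a task $k$.

**Step 1: the anchor equation is solvable.** Define

$$q_v=L_k\big((1+\kappa_v)\delta_v^2+c_v\big).$$

With $M=\max\{\psi_v,\theta_v^-\}$, we have

$$\delta_v^2\le9M^4(\psi_v-\theta_v^-)^2\le18M^4e_{k,v}.$$

Also $\kappa_vM^4\le16$, because either $M\le2\theta_v^-$ or $M=\psi_v\le\eta_v$. During job $i$, we have $c_v\le9(\theta_i-\theta_{i-1})^2\le36e_{k,v}$. Thus $q_v\le342L_ke_{k,v}$, and (3) yields

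$$\sum_j\lambda_j\sum_{k\in S_j}q^{(j)}_{k,v}\le342\gamma. \tag{9}$$

The gradients in $G_{t+1}$ do not depend on $z_t$. The coefficient of $z_t$ in $p_{t+1}$ is therefore

$$L_k\big((1+\kappa_{t+1})\delta_{t+1}\delta_t+c_{t+1}\mathbf 1_{a(t+1)\le t}\big).$$

Since $\kappa_{t+1}\le\kappa_t$ and $c$ is constant during a job, its absolute value is at most $(q_t+q_{t+1})/2$. By (9), equation (7) has a unique solution. It also holds for $t=0$, since $p_1=0$.

**Step 2: each task accelerates on its own timing.** Put $g^\star=\nabla f_k(w^\star)$ and

$$\tilde f(w)=f_k(w)-f_k(w^\star)-\langle g^\star,w-w^\star\rangle\ge0.$$

Let $h$ be the number of delivered jobs. Define

$$\tilde y=\sum_{i\le h}\omega_iz_{b_i}+(1-\theta_h^3)w^\star=\sum_{v\le N}\big(1-(\theta_v^-)^3\big)\Delta_v.$$

The output satisfies $y-\tilde y=D_N$. Smoothness and $\|\nabla\tilde f\|^2\le2L_k\tilde f$ give

$$\tilde f(y)\le2\tilde f(\tilde y)+L_k\|D_N\|^2. \tag{10}$$

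Let $y_i=\theta_i^{-3}\sum_{l\le i}\omega_lz_{b_l}$ when $\theta_i>0$; terms with zero weight below are omitted. For $\omega_i>0$, let $\Lambda_i$ be the tangent of $\tilde f$ at $x_i$. Then $\Lambda_i\le\tilde f$, and smooth convexity gives $\Lambda_i(w^\star)\le-\|g_i-g^\star\|^2/(2L_k)$.

Apply smoothness at $x_i$, using $y_i-x_i=\omega_i\theta_i^{-3}(z_{b_i}-z_{a_i-1})$:

$$\begin{aligned}
\theta_i^3\tilde f(y_i)\le{}&\theta_{i-1}^3\tilde f(y_{i-1})+\omega_i\langle g_i-g^\star,z_{b_i}-w^\star\rangle\\
&-\frac{\omega_i}{2L_k}\|g_i-g^\star\|^2+\frac{L_kc_{a_i}}2\|z_{b_i}-z_{a_i-1}\|^2.
\end{aligned}$$

Sum over $i\le h$. Convexity gives $\tilde f(\tilde y)\le\theta_h^3\tilde f(y_h)$. Moreover,

$$\sum_{i\le h}\omega_i\langle g_i,z_{b_i}-w^\star\rangle=-\sum_v\langle G_v,\Delta_v\rangle,\qquad
\sum_{i\le h}\omega_i(z_{b_i}-w^\star)=y-w^\star-D_N.$$

Substitution into (10) gives

$$\tilde f(y)+2\langle g^\star,y-w^\star\rangle\le-2\sum_v\langle G_v,\Delta_v\rangle+L_k\|D_N\|^2+L_k\sum_ic_{a_i}\|z_{b_i}-z_{a_i-1}\|^2+\mathcal H, \tag{11}$$

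where

$$\mathcal H=2\langle g^\star,D_N\rangle-L_k^{-1}\sum_{i\le h}\omega_i\|g_i-g^\star\|^2.$$

In (11) we have also included the nonnegative term of an undelivered job, if there is one.

**Step 3: the cache absorbs heterogeneity.** We claim that

$$\mathcal H\le\sum_v\Big(2\kappa_v\delta_v\langle G_v,\Delta_v\rangle+L_k\kappa_v\big(\|D_v\|^2-\|D_{v-1}\|^2\big)\Big)+\rho_k. \tag{12}$$

In compatible mode this holds with $\rho_k=0$, since $g^\star=0$ and $\kappa_v=0$.

In heterogeneous mode, put $\rho_k=(\eta_N^4+\gamma/L)L_kR^2$ and

$$Q_v(g)=L_k^{-1}\Big(\sum_{i:\,b_i<v}\omega_i\|g_i-g\|^2+(\eta_v^4+\gamma/L)\|g\|^2\Big).$$

Completing the square gives

$$\Phi_v(D):=\max_g\{2\langle g,D\rangle-Q_v(g)\}=2\kappa_v\langle G_v,D\rangle+L_k\kappa_v\|D\|^2+\Phi_v(0).$$

The functions $Q_v$ are nonnegative and nondecreasing in $v$. Hence $\Phi_v\le\Phi_{v-1}$ and $\Phi_1(0)\le0$, so

$$\Phi_N(D_N)\le\sum_v\big(\Phi_v(D_v)-\Phi_v(D_{v-1})\big).$$

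Taking $g=g^\star$ and using Assumption 5.2 gives $\mathcal H\le\Phi_N(D_N)+\rho_k$. This proves (12).

To bound $\sum_k\rho_k$, consider the tasks with $\eta_{k,N}\in(x,3x/2]$. Let $v$ be the first round with $\psi_v>x$. Each such task has a round $u\ge v$ with $2\theta^-_{k,u}<\psi_u\le3x/2$. Therefore $\theta^-_{k,v}<3x/4$ and $e_{k,v}\ge x^2/32$.

By (3), the constants $L_k$ of these tasks sum to at most $32\gamma/x^2$. Summing over $x=(2/3)^r$, $r\ge1$, gives

$$\sum_kL_k\eta_{k,N}^4\le162\gamma\sum_{r\ge1}(4/9)^r<130\gamma.$$

Thus $\sum_k\rho_k\le131\gamma R^2$.

**Step 4: the cross terms cancel.** Insert (12) into (11) and expand the squares using

$$\|D_v\|^2-\|D_{v-1}\|^2=2\delta_v\langle D_{v-1},\Delta_v\rangle+\delta_v^2\|\Delta_v\|^2,$$

$$\|z_b-z_{a-1}\|^2=\sum_{v=a}^b\big(2\langle z_{v-1}-z_{a-1},\Delta_v\rangle+\|\Delta_v\|^2\big).$$

The result is

$$\tilde f(y)+2\langle g^\star,y-w^\star\rangle\le\sum_{v\le N}\big(2\langle p_v,\Delta_v\rangle+q_v\|\Delta_v\|^2\big)+\rho_k.$$

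In both cases of the lemma, $\sum_{k\in S_j}\nabla f_k(w^\star)=0$. Summing over tasks and weighted requests therefore turns the left side into Risk. By (7) and (9),

$$\mathrm{Risk}\le350\gamma\sum_{v\le N}\big(2\langle z_{v-1},\Delta_v\rangle+\|\Delta_v\|^2\big)+131\gamma R^2.$$

The sum telescopes to $\|w^\star\|^2\le R^2$. ∎

### A.3 Proof of Lemma 5.6

**The instance.** Write $w=(w_1,\dots,w_{n+1})$ with blocks in $\mathbb R^{d_0}$. Any further coordinates are ignored. Fix $\xi\in\mathbb R^{d_0}$ of norm $R$, and draw independent Haar orthogonal matrices $O_v$. Put $Z_v=O_v^\top w_v/\sqrt{m_v}$.

For task $k$, let $\Theta_0=\xi$. For $i\ge1$, let $\Theta_i$ be the mean of the $Z_v$ under the weights $\pi_{i,v}m_v$. Define

$$f_k(w)=\frac{L_k}2\sum_{i,v}\pi_{i,v}m_v\|Z_v-\Theta_i\|^2.$$

This least-squares loss vanishes at $w_v^\star=\sqrt{m_v}\,O_v\xi$, and $\|w^\star\|=R$. Replacing every $\Theta_i$ by $\xi$ can only increase it. Thus $f_k(w)\le\frac{L_k}2\|w-w^\star\|^2$, so the quadratic $f_k$ is $L_k$-smooth. Its gradient is

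$$\nabla_{w_v}f_k=L_k\Big(w_v-\sqrt{m_v}\,O_v\sum_i\pi_{i,v}\Theta_i\Big). \tag{13}$$

**Revealing the rotations.** We sample each $O_v$ only as needed. If it has been revealed on a subspace $W_v$, its remaining part is a uniformly random isometry from $W_v^\perp$ onto $(O_vW_v)^\perp$.

A forward product $O_vz$ adds $z$ to $W_v$. A backward product $O_v^\top y$ adds at most one uniformly random direction in $W_v^\perp$. We generate that direction by projecting a fresh standard Gaussian vector onto $W_v^\perp$, which amounts to adding the Gaussian vector to $W_v$. The resulting matrices have the required joint law.

For each query, we compute the backward products $Z_v$ at launch and the forward products in (13) at delivery. We also compute the backward products of each output when it is produced. The number of backward products is at most some $q$ independent of $d_0$. Draw the $q$ Gaussian vectors in advance, and let $\mathcal G$ be their span.

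*After round $t$, we have $W_v\subseteq\mathcal G$ for every $v>t$.* This holds initially, and backward products preserve it. Consider job $i$ of a task, delivered in round $b_i=t$. At its launch, induction gave $Z_v\in\mathcal G$ for all $v\ge a_i$. Hence $\Theta_l\in\mathcal G$ for all $l\ge i$. The windows with $l<i$ end by round $t$. So for $v>t$, formula (13) applies $O_v$ only to a vector of $\mathcal G$. This proves the claim.

**The loss.** Let $\xi^\perp$ be the component of $\xi$ orthogonal to $\mathcal G$. We have $\mathbb E\|\xi-\xi^\perp\|^2=qR^2/d_0$. For $d_0\ge1000q$, Markov's inequality gives $\|\xi^\perp\|^2\ge0.9R^2$ with probability at least $0.99$.

On that event, consider the output $y$ for any request $(t,S)$, and put

$$\psi_v=\frac{\langle\xi-Z_v,\xi^\perp\rangle}{\|\xi^\perp\|^2},\qquad
\theta_{k,i}=\frac{\langle\xi-\Theta_{k,i},\xi^\perp\rangle}{\|\xi^\perp\|^2}.$$

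This is a timing, because $Z_v\in\mathcal G$ for $v>t$. Projecting each residual onto $\xi^\perp$ gives

$$F_S(y)\ge\tfrac12\|\xi^\perp\|^2\,\mathrm{Cap}_m(t,S)\ge0.45R^2\,\mathrm{Cap}_m(t,S).$$

By averaging, some fixed choice of the matrices makes these inequalities hold together with probability at least $0.99$ over the algorithm's randomness. ∎

### A.4 Proofs of Theorems 5.8 and 5.7

*Theorem 5.8.* Lemmas 5.4 and 5.5 give the upper bound. For the lower bound, apply Lemma 5.6 with an $m$ attaining at least $0.8\,\mathcal C$ in (2), and note that $0.99\cdot0.45\cdot0.8>1/3$. ∎

*Theorem 5.7.* The lower bound follows from Theorem 5.8 and Lemma 5.4 with $n=t$.

For the upper bound, associate a run of Algorithm 1 in heterogeneous mode with each $H\in\{2^r:r\in\mathbb Z\}$. The run uses

$$\psi_v=\min\{1,(\tau_v/H-1)_+\},\qquad\theta_{k,i}=\psi_{a_i},\qquad\gamma=H^{-2}.$$

It stops at the first $n\ge0$ with $\tau_{n+1}\ge2H$. By (1) and (8), condition (3) holds. Lemma 5.5 bounds the run's error by $500R^2/H^2$.

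The run is online. The value $\tau_{t+1}$ is known after round $t$. The last term of $p_{t+1}$ vanishes for jobs launched in round $t+1$, so (7) uses only past launches and deliveries.

A job launched in round $a$ needs a query for run $H$ only if $H<\tau_a<2H$. This holds for at most one $H$. Until a run makes its first query, all its vectors are zero. So only one unfinished run needs stored vectors.

After round $t$, output the result of the run with $2H\le\tau_{t+1}<4H$. It has stopped, and its error is at most $8000R^2/\tau_{t+1}^2$. ∎

## B Proof of Corollary 6.3

**Upper bound.** We use the accelerated level step of Lan (2015), with one anchor $z$ shared by all participation sets. For each set $S$, keep a counter $r_S$, a model $y_S$, and a number $\sigma_S$. All are initially zero. Write $\bar F=F_S/|S|$.

When $S$ checks in, deploy $y_S$. If $r_S\ge1$ and $2L_0\sigma_S\le\varepsilon r_S(r_S+1)$, do nothing. Otherwise put $\alpha=2/(r_S+2)$ and query $x=(1-\alpha)y_S+\alpha z$. Let $z^+$ be the projection of $z$ onto

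$$\{w:\bar F(x)+\langle\nabla\bar F(x),w-x\rangle\le0\}.$$

Set $y_S^+=(1-\alpha)y_S+\alpha z^+$, add $\|z^+-z\|^2$ to $\sigma_S$, and increment $r_S$. Smoothness gives

$$\bar F(y_S^+)\le(1-\alpha)\bar F(y_S)+\tfrac12L_0\alpha^2\|z^+-z\|^2.$$

By induction, $r_S(r_S+1)\bar F(y_S)\le2L_0\sigma_S$. So rounds without a step are not mistakes.

The test before the last step for $S$ gives $r_S\le1+\sqrt{2L_0\sigma_S/\varepsilon}$. Every set projected onto contains $w^\star$, so $\sum_S\sigma_S\le R^2$. By Cauchy–Schwarz, there are at most $2^K+\sqrt{2^{K+1}E}$ mistakes.

**Lower bound.** Put $J=2^K$ and $\ell=\lfloor\sqrt{E/(100J)}\rfloor\ge K$. Identify tasks with bit positions. Use phases $x=1,\dots,J-1$ of $\ell$ rounds each, in which the set $S$ of nonzero bits of $x$ checks in. Choose $m$ with $m_v\ge1/(2J\ell)$ for every $v$, and $m_v\ge1/(2J)$ on the first round of each phase.

Fix a round $t$ in phase $x$, and let $u$ be the first round of that phase. For a timing of the request $(t-1,S)$, put

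$$\mathcal E=|S|^{-1}\sum_{k\in S}\sum_vm_ve_{k,v}.$$

All jobs last one round, so $\theta^+_{k,v}=\theta^-_{k,v+1}$. Therefore $\sum_{v=1}^n(\psi_{v+1}-\psi_v)^2\le4\sum_ve_{k,v}$ for each $k\in S$. Since $\psi_t=1$ and $t-u<\ell$,

$$\mathcal E\ge\frac{(1-\psi_u)^2}{8J\ell^2}.$$

Next, list the bits of $x$ as $k_1>\dots>k_r$. Let $u_i$ be the first round of the phase whose nonzero bits are $k_1,\dots,k_i$. Task $k_1$ has no job before $u_1$. For $i\ge2$, task $k_i$ has no job in $[u_{i-1},u_i)$, so $\theta^-_{k_i,u_{i-1}}=\theta^-_{k_i,u_i}$.

Thus $\psi_u=\psi_{u_r}$ telescopes into at most $2K$ terms $\pm(\psi_v-\theta^-_{k,v})$. The pairs $(k,v)$ are distinct, and each $v$ begins a phase. Cauchy–Schwarz gives

$$\mathcal E\ge\frac{\psi_u^2}{8JK^2}.$$

One of $|\psi_u|$ and $|1-\psi_u|$ is at least $\frac12$, so $\mathcal E\ge1/(32J\ell^2)$. By Lemma 5.6, with probability at least $0.99$, every round has average loss at least $0.45L_0R^2/(32J\ell^2)>\varepsilon$. This forces $(J-1)\ell=\Omega(\sqrt{JE})$ mistakes.

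If $200\le E<100K^22^K$, use only $K'$ tasks, where $K'$ is largest with $100K'^22^{K'}\le E$. Then $2^{K'}=\Omega(E/\log^2E)$, which gives $\Omega(E/\log E)$ mistakes. ∎
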